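# A Direct Proof of Minsup Duality in Convex Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible convex program in a locally convex Hausdorff space, with proper lower semicontinuous data, a closed convex constraint set and arbitrarily many inequality constraints. Goberna, López and Volle proved that its optimal value is attained and equals that of the surrogate Lagrangian dual, provided that some Lagrangian is weakly inf-locally-compact and the common recession cone of the data is a linear subspace. We give a short primal proof of this theorem, including its description of the optimal set. The finite intersection property and one separation in $\mathbb R^n$ replace the theory of quasicontinuous convex functions.

*Keywords:* Convex infinite programming, minsup duality, recession cone, local compactness

*Mathematics Subject Classification:* 90C25, 90C48, 49N15

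## 1. Introduction

Let $X$ be a real locally convex Hausdorff space and $T$ a non-empty index set. We study the problem

$$
(P)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C.
$$

Except in Section 5, the set $C\subset X$ is closed and convex, and $f$ and the $f_t$ belong to $\Gamma(X)$, the class of proper lower semicontinuous (lsc) convex functions. We put $F:=\{x\in X: f_t(x)\le0,\ t\in T\}$ and always suppose that

$$
E:=C\cap F\cap\operatorname{dom}f\neq\emptyset .
$$

The optimal set of $(P)$ is denoted by $S(P)$.

Let $\mathbb R_+^{(T)}$ be the cone of finitely supported families $\lambda=(\lambda_t)_{t\in T}$ of non-negative numbers, and let $\mathbb P(T):=\mathbb R_+^{(T)}\setminus\{0_T\}$. Writing $i_C$ for the indicator function of $C$, we associate with $\lambda\in\mathbb R_+^{(T)}$ the *Lagrangian*

$$
L_\lambda:=f+i_C+\sum_{t:\ \lambda_t>0}\lambda_tf_t .
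$$

The *Lagrangian dual* and the *surrogate Lagrangian dual* of $(P)$ are

$$
(D)\quad \text{Maximize } \inf_X L_\lambda,\ \ \lambda\in\mathbb R_+^{(T)},
\qquad\qquad
(\Delta)\quad \text{Maximize } \inf_X L_\lambda,\ \ \lambda\in\mathbb P(T).
$$

Since $L_\lambda\le f$ on $E$, we have

$$
-\infty\le\sup(\Delta)\le\sup(D)\le\inf(P)<+\infty. \tag{1}
$$

The main result of Goberna, López and Volle [9, Theorems 4.7 and 4.8] has two hypotheses: some $L_{\bar\lambda}$ has weakly locally compact sublevel sets, and the common recession cone of $f$, $C$ and the $f_t$ is a linear subspace. Its conclusion is that

$$
\min(P)=\sup(D)=\sup(\Delta)\in\mathbb R, \tag{2}
$$

and that $S(P)$ is the sum of a non-empty weakly compact convex set and a finite dimensional subspace. Our purpose is to give an elementary proof of this statement.

The proof in [9] shows that the function $\inf_{\lambda\in\mathbb P(T)}L_\lambda^*$ is subdifferentiable at the origin of $X^*$. It rests on three results quoted from the theory of quasicontinuous convex functions (see [11], [14]):

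- inf-local-compactness is dual to quasicontinuity for the Mackey topology;
- quasicontinuity passes to convex minorants;
- quasicontinuous functions satisfy a subdifferentiability criterion, which also describes the subdifferential.

The later proof by Dinh, Goberna, López and Volle [2, Theorem 3.1 and Corollary 3.2] relies on the same three results. We know of no earlier proof at this level of generality that avoids them.

For $X=\mathbb R^n$ the subject is older. It includes Rockafellar's extension of Helly's theorem [15], the Clark-Duffin Theorem [3], and Karney's duality theorem [12], on whose proof see the discussion in [10]. Ernst and Volle [5] generalize the Clark-Duffin Theorem and also record a "naive" proof of the classical statement, which they attribute to a reviewer.

Our argument stays in $X$, and its ingredients are classical. Combining the finite intersection property with finite dimensional separation is the standard route to minimax theorems and to theorems on convex inequalities on compact sets ([6], [7]). Using recession directions in place of compactness is the idea of [15], and their use for locally compact convex sets goes back to Klee [13] and Dieudonné [1]. Affine minorants appear in Lagrangian duality in [4], and also in [9]. What we add is a way of putting these together. We replace the Lagrangians by a convex family of minorants having *one common domain*, and we show that finitely many of them already have a compact common sublevel set, modulo the recession subspace. The compact argument then applies unchanged.

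Section 2 contains the notation and three short lemmas. The theorem is proved in Section 3, and Section 4 derives its inf-compact and finite dimensional cases. Section 5, which is independent of Sections 3 and 4, shows that the same separation lemma gives the closedness characterization of [9, Theorem 5.2].

## 2. Notation and preliminary results

We equip $X$ with its weak topology $\sigma(X,X^*)$. This changes neither $X^*$, nor the closed convex sets, nor $\Gamma(X)$. From now on, *all topological notions in $X$ refer to the weak topology*.

We write $[u\le r]:=\{x\in X:u(x)\le r\}$. A function $u$ is *inf-compact* (*inf-locally-compact*) if $[u\le r]$ is compact (locally compact) for every $r\in\mathbb R$. For $B\subset X^*$ we set $B^-:=\{v\in X: x^*(v)\le0\ \ \forall x^*\in B\}$.

Besides separation in $\mathbb R^n$, the proof uses three textbook facts.

* Each $u\in\Gamma(X)$ is the supremum of its continuous affine minorants. Explicitly, $u=\sup\{x^*-u^*(x^*):x^*\in\operatorname{dom}u^*\}$, where $u^*$ is the Legendre-Fenchel conjugate [8, Chapter I].
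* A Hausdorff topological vector space with a compact neighborhood of $0$ is finite dimensional [16, Theorem 1.22].
* A finite dimensional subspace of $X$ has a closed complementary subspace [16, Lemma 4.21].

The *recession cone* of $u\in\Gamma(X)$ is the closed convex cone $\operatorname{rec}u:=(\operatorname{dom}u^*)^-$. It is the set denoted by $[u_\infty\le0]$ in [9]. We recall its usual description.

**Lemma 2.1.** *Let $u\in\Gamma(X)$, $x_0\in\operatorname{dom}u$ and $v\in X$. The following are equivalent:*

(i) *$v\in\operatorname{rec}u$.*

(ii) *$u(x+sv)\le u(x)$ for all $x\in X$ and $s\ge0$.*

(iii) *$u$ is bounded above on $x_0+\mathbb R_+v$.*

**Proof.** Under (i), each affine function $x^*-u^*(x^*)$, $x^*\in\operatorname{dom}u^*$, is non-increasing in the direction $v$. So is their supremum $u$, which gives (ii). Clearly (ii) implies (iii). Under (iii), each of these affine functions is bounded above on $x_0+\mathbb R_+v$, whence $x^*(v)\le0$. □

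In particular, $\operatorname{rec}i_C$ is the ordinary recession cone $C_\infty$ of $C$. The next lemma is due to Fan, Glicksberg and Hoffman [7].

**Lemma 2.2.** *Let $u_1,\dots,u_n$ be real-valued convex functions on a non-empty convex set $A$, and let $r\in\mathbb R$. If $\max_ju_j\ge r$ on $A$, then some convex combination of $u_1,\dots,u_n$ is $\ge r$ on $A$.*

**Proof.** The set

$$
B:=\{y\in\mathbb R^n:\ \exists x\in A \text{ such that } u_j(x)-r<y_j,\ j=1,\dots,n\}
$$

is non-empty and convex, and $0\notin B$. Hence there is $\theta\neq0$ with $\langle\theta,y\rangle\ge0$ on $B$. As $B+\mathbb R^n_+\subset B$, we have $\theta\ge0$, and we may take $\sum_j\theta_j=1$. For $x\in A$, letting $y_j\downarrow u_j(x)-r$ gives $\sum_j\theta_ju_j(x)\ge r$. □

For a single set, the last lemma is the classical fact that a locally compact closed convex set without half-lines is compact (cf. [13], [1]).

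**Lemma 2.3.** *Let $\mathcal K$ be a family of closed convex subsets of $X$, all containing $0$. Suppose that $U\cap K_0$ is compact for some $K_0\in\mathcal K$ and some neighborhood $U$ of $0$, and that $\bigcap\mathcal K$ contains no ray $\mathbb R_+v$ with $v\ne0$. Then some finite subfamily of $\mathcal K$ has compact intersection.*

**Proof.** Choose a continuous seminorm $p$ with $[p\le1]\subset U$. Then $B:=K_0\cap[p\le1]$ is compact. Consider its closed subsets

$$
Z(K,n):=\{v\in K_0:\ p(v)=1,\ nv\in K\},\qquad K\in\mathcal K,\ n=1,2,\dots
$$

A point $v$ common to all of them would be non-zero and, by convexity, would satisfy $\mathbb R_+v\subset\bigcap\mathcal K$. Hence finitely many of them, say $Z(K_j,n_j)$ for $j=1,\dots,m$, have empty intersection.

Put $Q:=K_0\cap K_1\cap\dots\cap K_m$ and $n:=\max_jn_j$. If some $x\in Q$ had $p(x)\ge n$, then $v:=x/p(x)$ and all the points $n_jv$ would lie on the segment $[0,x]\subset Q$, and $v$ would belong to every $Z(K_j,n_j)$. Thus $p<n$ on $Q$. Since also $\frac1nQ\subset Q\subset K_0$, the closed set $Q$ is contained in the compact set $nB$. □

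## 3. Minsup duality under inf-local-compactness

The common recession cone of the data is the closed convex cone

$$
V:=\operatorname{rec}f\cap C_\infty\cap\bigcap_{t\in T}\operatorname{rec}f_t .
$$

We consider the following conditions:

**(H1)** $L_{\bar\lambda}$ is inf-locally-compact for some $\bar\lambda\in\mathbb R_+^{(T)}$.

**(H2)** $V$ is a linear subspace.

**Remark 3.1.** The cases $\bar\lambda\ne0_T$ and $\bar\lambda=0_T$ of (H1) are the compactness hypotheses of Theorems 4.7 and 4.8 of [9], respectively. The other hypothesis of those theorems, condition (17) of [9], is that the weak\* closure of

$$
N:=\operatorname{cone}\operatorname{dom}f^*+\operatorname{dom}i_C^*+\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{dom}f_t^*\Big)
$$

is a linear subspace. Here $\operatorname{cone}$ denotes the generated convex cone, origin included. Each summand is a cone containing the origin, so $V=N^-=(\operatorname{cl}^{w^*}N)^-$. Therefore that condition implies (H2). The converse follows from the bipolar theorem.

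**Theorem 3.2** ([9, Theorems 4.7 and 4.8]). *Let $C$ be closed and convex, let $f,f_t\in\Gamma(X)$ for $t\in T$, and let $E\neq\emptyset$. If* (H1) *and* (H2) *hold, then*

$$
\min(P)=\sup(D)=\sup(\Delta)\in\mathbb R .
$$

*Moreover, $V$ is finite dimensional and $S(P)=K+V$ for some non-empty weakly compact convex set $K$.*

**Proof.** After a translation we may assume that $0\in E$. Put

$$
\varphi:=f+i_{C\cap F},\qquad \alpha:=\sup(\Delta),\qquad \rho:=f(0)+1 .
$$

By (1), $\alpha\le\inf_X\varphi<\rho$. Fix $\tau\in T$ and let $g:=L_{\bar\lambda}+f_\tau$. This is a Lagrangian whose multiplier lies in $\mathbb P(T)$.

The origin belongs to the locally compact set $M_0:=[L_{\bar\lambda}\le\rho-f_\tau(0)+1]$, and $f_\tau$ is lsc. So there is a closed neighborhood $U$ of $0$ on which $f_\tau>f_\tau(0)-1$ and such that $U\cap M_0$ is compact. Since $U\cap[g\le\rho]$ is a closed subset of $U\cap M_0$,

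$$
U\cap[g\le\rho]\ \text{ is compact.} \tag{3}
$$

*Step 1: a convex family with one domain.* Define

$$
\mathcal G:=\{u\in\Gamma(X):\ \operatorname{dom}u=\operatorname{dom}g\ \text{ and }\ u\le L_\lambda\text{ for some }\lambda\in\mathbb P(T)\}.
$$

This family contains $g$. It is convex, because $\theta L_\lambda+(1-\theta)L_\mu=L_{\theta\lambda+(1-\theta)\mu}$ for $0<\theta<1$. We claim that

$$
\sup_{u\in\mathcal G}u=\sup_{\lambda\in\mathbb P(T)}L_\lambda=\varphi. \tag{4}
$$

For the second equality, note that $L_\lambda\le\varphi$, and consider the Lagrangians $f+i_C+sf_t$ with $s>0$. At a point of $F$, let $s\downarrow0$. At a point outside $F$, choose a violated constraint $t$ and let $s\to+\infty$.

For the first equality, let $a$ be a continuous affine minorant of $L_\lambda\in\Gamma(X)$, with $\lambda\in\mathbb P(T)$. Then $\theta g+(1-\theta)a\in\mathcal G$ for $0<\theta<1$. Letting $\theta\downarrow0$ gives $\sup_{u\in\mathcal G}u\ge a$. Taking the supremum over $a$ and $\lambda$ proves (4), the reverse inequality being trivial.

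*Step 2: compactness modulo $V$.* Lemma 2.1, applied at $x_0=0$ to $f$, $i_C$ and the $f_t$, gives

$$
V=\{v\in X:\ \mathbb R_+v\subset[\varphi\le\rho]\}. \tag{5}
$$

In particular $V\subset[g\le\rho]$, so $U\cap V$ is compact by (3). The subspace $V$ is therefore finite dimensional, and $X=Y\oplus V$ for some closed subspace $Y$.

By (4) and (5), every $u\in\mathcal G$ is bounded above by $\rho$ on $V$. Applying Lemma 2.1 to $v$ and $-v$, we get

$$
u(x+v)=u(x)\qquad\text{for all } u\in\mathcal G,\ x\in X,\ v\in V. \tag{6}
$$

Now consider the family formed by $Y$ and the sets $[u\le\rho]$, $u\in\mathcal G$. Its intersection is $Y\cap[\varphi\le\rho]$, which contains no ray $\mathbb R_+v$ with $v\neq0$, by (5) and $Y\cap V=\{0\}$. In view of (3), Lemma 2.3 provides a finite set $H_0\subset\mathcal G$, which we may take to contain $g$, such that

$$
Q:=Y\cap\bigcap_{u\in H_0}[u\le\rho]\ \text{ is compact.}
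$$

*Step 3: the finite intersection property.* For finite $H$ with $H_0\subset H\subset\mathcal G$, and for $\alpha<r\le\rho$, let

$$
Q(H,r):=Y\cap\bigcap_{u\in H}[u\le r].
$$

Suppose that $Q(H,r)$ is empty. Then $\max_{u\in H}u>r$ on $Y$, and hence on $X$ by (6). Lemma 2.2, with $A=\operatorname{dom}g$, yields a convex combination $w\in\mathcal G$ of members of $H$ such that $w\ge r$ on $\operatorname{dom}g$. Outside $\operatorname{dom}g$ we have $w=+\infty$. So some $\lambda\in\mathbb P(T)$ satisfies $L_\lambda\ge w\ge r>\alpha$ on all of $X$, contrary to the definition of $\alpha$.

The sets $Q(H,r)$ are thus non-empty closed convex subsets of $Q$, and any two of them contain a third. Their intersection is therefore non-empty, compact and convex. By (4), this intersection is

$$
K:=\{y\in Y:\ \varphi(y)\le\alpha\}.
$$

Since $\varphi$ never takes the value $-\infty$, it follows that $\alpha\in\mathbb R$, and (1) gives $\min(P)=\sup(D)=\alpha$. Finally, $\varphi$ is invariant under translations by $V$, by (4) and (6). Hence $S(P)=[\varphi\le\alpha]=K+V$. □

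**Remark 3.3.** The common domain in Step 1 has a specific purpose. Applied to the Lagrangians themselves, Lemma 2.2 gives an inequality only on the intersection of their domains. If some weights vanish, the resulting Lagrangian may have a larger domain, on which the inequality fails.

Example 1.1 of [10] illustrates this. Take $X=C=\mathbb R^2$, $T=\{1\}$ and $f(x)=e^{x_2}$, with $f_1(x)=x_1$ if $x_2\ge0$ and $f_1(x)=+\infty$ otherwise. Then $L_0\ge1=\min(P)$ on $\operatorname{dom}f_1$, whereas $\inf_XL_0=\sup(D)=0$. Within $\mathcal G$, vanishing weights cannot enlarge the domain.

## 4. Two particular cases

Under inf-compactness, (H2) holds automatically. This gives [9, Theorem 3.3 and Corollary 3.4].

**Corollary 4.1.** *Under the standing assumptions, suppose that $L_{\bar\lambda}$ is weakly inf-compact for some $\bar\lambda\in\mathbb R_+^{(T)}$. Then* (2) *holds and $S(P)$ is weakly compact.*

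**Proof.** Condition (H1) is clear. For $x_0\in E$, Lemma 2.1 shows that $x_0+V$ lies in the compact set $[L_{\bar\lambda}\le f(x_0)]$. Hence the cone $V$ is $\{0\}$, and Theorem 3.2 applies. □

**Remark 4.2.** Suppose, as in [9, Theorem 3.7], that $f+i_C+x^*$ is inf-compact for some $\lambda\in\mathbb R_+^{(T)}$ and some $x^*\in\operatorname{dom}\big(\sum_t\lambda_tf_t\big)^*$. Then the lsc function $L_\lambda$ majorizes $f+i_C+x^*$ up to an additive constant. It is therefore inf-compact, and Corollary 4.1 applies.

In finite dimension it is (H1) that holds automatically. For finite $T$, the next statement is the generalized Clark-Duffin Theorem of [9, Corollary 4.14].

**Corollary 4.3.** *Under the standing assumptions, suppose that $X=\mathbb R^n$ and that $V$ is a linear subspace. Then* (2) *holds, and $S(P)$ is the sum of $V$ and a non-empty compact convex set.*

**Proof.** Closed subsets of $\mathbb R^n$ are locally compact, so Theorem 3.2 applies. □

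## 5. The closedness characterization

In this section $C$ is only assumed convex, and $f$ and the $f_t$ are only assumed proper and convex. We still suppose that $E\ne\emptyset$. Following [9], let $M:=\bigcap_{t\in T}\operatorname{dom}f_t$ and consider the modified dual

$$
(D_0)\qquad\text{Maximize }\inf_M L_\lambda,\quad\lambda\in\mathbb R_+^{(T)}.
$$

Its value $\beta$ satisfies $\beta\le\inf(P)<+\infty$. Give $\mathbb R^T\times\mathbb R$ the product topology, and put

$$
\mathfrak C:=\{(\mu,r)\in\mathbb R^T\times\mathbb R:\ \exists x\in C\text{ such that } f(x)\le r\text{ and } f_t(x)\le-\mu_t,\ t\in T\}.
$$

The set $\mathfrak C$ is called *closed regarding* a set $B$ if $B\cap\operatorname{cl}\mathfrak C=B\cap\mathfrak C$.

**Theorem 5.1** ([9, Theorem 5.2]). *Assume that $\beta>-\infty$. Then $\min(P)=\sup(D_0)$ if and only if $\mathfrak C$ is closed regarding $\{(0_T,\beta)\}$.*

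**Proof.** Since $\beta\le\inf(P)$, the relation $(0_T,\beta)\in\mathfrak C$ is equivalent to $\min(P)=\beta$. It therefore suffices to show that $(0_T,\beta)\in\operatorname{cl}\mathfrak C$.

Let $J\subset T$ be finite, let $\varepsilon>0$, and put $A:=C\cap M\cap\operatorname{dom}f\supset E$. Suppose that the maximum of $f-\beta$ and the $f_t$, $t\in J$, is at least $\varepsilon$ throughout $A$. Lemma 2.2 gives non-negative weights such that

$$
\theta(f-\beta)+\sum_{t\in J}\theta_tf_t\ge\varepsilon\quad\text{on }A.
$$

Evaluating at a point of $E$ shows that $\theta>0$. Division by $\theta$ then gives $\sup(D_0)\ge\beta+\varepsilon/\theta$, which is impossible.

Hence some $x\in A$ satisfies $f(x)<\beta+\varepsilon$ and $f_t(x)<\varepsilon$ for $t\in J$. Set $r:=\max\{f(x),\beta\}$ and $\mu_t:=-\max\{f_t(x),0\}$ for all $t\in T$. Then $(\mu,r)\in\mathfrak C$, $|r-\beta|<\varepsilon$, and $|\mu_t|<\varepsilon$ for $t\in J$. Thus every neighborhood of $(0_T,\beta)$ meets $\mathfrak C$. □

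The approximate solvability used here also follows from the limiting formula of [10, Proposition 2.1], which is obtained there through the value function.
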